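# An Empirical Efron–Stein Inequality for High-Dimensional Inference via Jackknife Pseudo-Values

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tukey proposed treating jackknife pseudo-values as an independent sample. This is usually justified by approximating the statistic by a sample mean. For a general statistic, the Efron–Stein inequality says only that the jackknife variance is conservative on average. We prove a version for the observed jackknife variance. For any square-integrable symmetric statistic of $n$ i.i.d. observations with values in a Hilbert space, the distance to its expectation is at most the observed jackknife standard error plus a remainder. The mean square of the remainder is at most a constant times $\log n$ times the expected largest eigenvalue of the jackknife covariance. Jackknife balls for the expectation are therefore valid when the effective rank is large enough, without smoothness, asymptotic linearity, or a consistent variance estimate. The leading coefficient one and the second-moment form of the bound are optimal, and identical distribution cannot be dropped. We also show that a Chen–Qin test computed from pseudo-values keeps its asymptotic level when no direction or observation dominates and one further condition holds. That condition is automatic for $U$-statistics of fixed order, whatever their degeneracy.

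**Keywords:** high-dimensional; jackknife; Efron–Stein inequality; confidence ball; hypothesis testing; $U$-statistic

**MSC:** 62F40; 62H15; 60E15

## 1. Introduction

Many high-dimensional estimates are nonlinear functions of the data, including rank correlation matrices, regularized regression coefficients and fitted prediction functions. Tukey [1] suggested that the jackknife pseudo-values of a statistic can be analyzed as if they were independent observations. Zhang and Jin [2] used this idea to turn tests for high-dimensional $U$-statistics into tests for a mean, assuming non-degenerate sub-exponential kernels of fixed order. We ask how much of this reduction survives when the statistic is not close to a mean.

High-dimensional mean tests include sum-of-squares tests [3,4] and maximum-type tests [5]. Both groups have been extended to parameters estimated by $U$-statistics, the first in [6,7] and the second in [2,8–10]. These extensions start from a Gaussian approximation of the test statistic and use the structure of its kernel.

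Consistency of the jackknife is usually derived from asymptotic linearity, both in the classical theory [11,12] and in recent work on generalized $U$-statistics and semiparametric estimators [13,14]. It can fail even for least squares when the dimension is proportional to the sample size [15].

Inequalities cover more statistics. Efron and Stein [16] bound the variance of any symmetric statistic by the *expectation* of a jackknife variance. Exponential and moment versions [17] involve the distribution of a variance proxy. The semi-empirical bounds of Kuzborskij and Szepesvári [18] use conditional expectations under the unknown law. Bounds with an observable leading term are available for vector means [20,21]. For nonlinear statistics, the closest result is that of Maurer and Pontil [19]. It treats real-valued statistics whose first and mixed second differences are uniformly of orders $n^{-1}$ and $n^{-2}$, which makes them nearly additive.

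We show that high dimension can take the place of near additivity. Let $W$ be a square-integrable symmetric statistic of an i.i.d. sample, and let $\widehat S$ be its jackknife covariance. Our main result is

$$
\mathbb E\Big(\|W-\mathbb EW\|-\sqrt{\operatorname{tr}\widehat S}\Big)_+^2\le C\log(en)\,\mathbb E\|\widehat S\|_{\rm op}.
$$

The trace is the one computed from the data, and it need not concentrate. Only the largest eigenvalue enters through an expectation. Thus an arbitrary symmetric statistic obeys the familiar Gaussian pattern, in which the norm is at most the root of the trace plus a fluctuation governed by the top eigenvalue. We then use this inequality to study the level of a sum-of-squares test computed from pseudo-values.

Section 2 defines the procedures, and Section 3 states their guarantees. Section 4 gives examples that mark the limits of the results. Section 5 treats $U$-statistics, ridge regression and nearest neighbors, and Section 6 discusses open points. The proofs are in Appendix A.

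## 2. Methodology

Let $X_1,\dots,X_n$ be i.i.d., with $n\ge2$. Let $\mathbb H$ be $\mathbb R^q$ or any separable real Hilbert space. Throughout,

$$
W=f(X_1,\dots,X_n),\qquad W^{(i)}=g(X_j:j\ne i),\tag{1}
$$

where $f$ and $g$ are symmetric, $\mathbb H$-valued and square-integrable. Usually they are the same estimator at sample sizes $n$ and $n-1$, but no relation between them is required. The target is $\theta=\mathbb EW$. We seek a confidence region for $\theta$ and a test of

$$
\mathbf H_0:\theta=\theta_0\quad\text{versus}\quad\mathbf H_1:\theta\ne\theta_0.\tag{2}
$$

Put $D_i=W-W^{(i)}$, so that the pseudo-values are $V_i=W+(n-1)D_i$. Define

$$
\widehat S=\sum_{i=1}^nD_i\otimes D_i,\qquad J=\operatorname{tr}\widehat S=\sum_{i=1}^n\|D_i\|^2,\qquad \Lambda=\|\widehat S\|_{\rm op},\qquad D_*=\max_i\|D_i\|.\tag{3}
$$

Then $J/n\le D_*^2\le\Lambda\le J$, and $J/\Lambda$ is the effective rank of $\widehat S$. With $\ell_n=\log(en)$, set

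$$
\lambda=\mathbb E\Lambda+\ell_n^2\,\mathbb ED_*^2.\tag{4}
$$

The *jackknife ball* with margin $t$ is

$$
\mathcal B(t)=\{u\in\mathbb H:\|W-u\|\le\sqrt J+t\}.\tag{5}
$$

For problem (2), we use

$$
T_n=\frac{\|W-\theta_0\|^2-(1-1/n)J}{\sqrt2\,\hat s},\qquad \hat s^2=\sum_{i\ne j}\langle D_i,D_j\rangle^2,\tag{6}
$$

with $T_n=0$ if $\hat s=0$. Given $0<\alpha<1/2$, we reject when $T_n$ exceeds the upper standard normal quantile $z_\alpha$.

**Remark 1.** Suppose that $W=n^{-1}\sum_iW^{(i)}$. This holds for $U$-statistics, and it can be taken as the definition of $f$ for any $g$. Then $(1-1/n)J$ is Tukey's variance estimate. The numerator of (6) is the Chen–Qin statistic [4] of the pseudo-values,

$$
\frac1{n(n-1)}\sum_{i\ne j}\langle V_i-\theta_0,V_j-\theta_0\rangle .
$$

## 3. Theoretical Analysis

Below, $C$ denotes a universal constant. In asymptotic statements, the distribution, the statistic and $\mathbb H$ may all depend on $n$. The main theorem needs nothing beyond (1). The results for the test (6) use the following assumptions.

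**Assumption 1.** $\lambda=o_P(\hat s)$; that is, $\mathbb P(\hat s>K\lambda)\to1$ for every $K$.

Write $\beta=\mathbb EJ-\mathbb E\|W-\theta\|^2\ge0$ for the bias of the jackknife variance.

**Assumption 2.** At least one of the following holds.

- (a) $W$ and the $W^{(i)}$ are $U$-statistics with a common kernel of order $m\le n/2$, and $m\lambda=o_P(\hat s)$.
- (b) $\lambda\big(\mathbb E|J-\mathbb EJ|+\sqrt{\lambda\,\mathbb EJ}\big)=o_P(\hat s^2)$.
- (c) $\lambda\beta=o_P(\hat s^2)$.

Assumption 1 says that no direction and no observation dominates. It corresponds to the condition $\operatorname{tr}\Sigma^4=o(\operatorname{tr}^2\Sigma^2)$ of [4]. For $U$-statistics of fixed order, degenerate or not, it implies Assumption 2(a). Conditions (b) and (c) apply to general statistics.

**Theorem 1.** *Every statistic of the form (1) satisfies*

$$
\mathbb E\big(\|W-\theta\|-\sqrt J\big)_+^2\le\min\big\{60^2\,\ell_n\,\mathbb E\Lambda,\ C\lambda\big\}.\tag{7}
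$$

*For two such statistics computed from independent samples, with values in the same space,*

$$
\mathbb E\big(\|W_1-W_2-(\theta_1-\theta_2)\|-\sqrt{J_1+J_2}\big)_+^2\le C(\lambda_1+\lambda_2).\tag{8}
$$

The proof is in Appendix A.3. Its main step shows that $\sqrt J$ can hardly fall below the standard deviation of the Hájek projection of $W$, even when that projection approximates $W$ badly. We apply this bound after revealing each initial segment of the sample. The resulting conditional projections add up to the predictable variation of the Doob martingale of $W$, which controls $\|W-\theta\|$.

Markov's inequality gives the following consequence.

**Corollary 1.** *Under (1), for every $t>0$,*

$$
\mathbb P\big(\theta\notin\mathcal B(t\sqrt\lambda)\big)\le C/t^2.\tag{9}
$$

*If $\mathbb E\Lambda\le a$, then $\mathcal B(60\sqrt{\ell_na/\alpha})$ has coverage at least $1-\alpha$. If $\min\{\ell_n\mathbb E\Lambda,\lambda\}=o_P(J)$, then*

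$$
\mathbb P\big(\|W-\theta\|\le(1+\varepsilon)\sqrt J\big)\to1\qquad\text{for every }\varepsilon>0.
$$

The next theorem works on the finer scale $\hat s$, where the normal critical value becomes relevant.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Under $\mathbf H_0$,*

$$
\limsup_{n\to\infty}\mathbb P(T_n>z_\alpha)\le\alpha .
$$

*If in addition $\beta=o_P(\hat s)$, then $T_n$ converges in distribution to $N(0,1)$.*

The proof, in Appendix A.4, shows that the nonlinear part of $W$ pushes the numerator of $T_n$ downward, apart from negligible terms. The last theorem bounds the resulting cost in power.

**Theorem 3.** *Suppose that Assumption 1 holds and that $\|\theta-\theta_0\|^2/(\hat s+\beta)\to\infty$ in probability. Then $\mathbb P(T_n>z_\alpha)\to1$.*

The proof is in Appendix A.5.

## 4. Examples

**Example 1 (The coefficient and the remainder).** Let $W$ be the mean of $N(0,I_q)$ observations. For fixed $q$, we have $n\|W\|^2\sim\chi_q^2$, $nJ\to q$ and $n\lambda\to1$. The left side of (7), divided by $\lambda$, tends to $\mathbb E(\chi_q-\sqrt q)_+^2$, which is bounded away from zero. If $\sqrt J$ is replaced by $c\sqrt J$ with $c<1$, the limit grows like $q$. Hence neither the coefficient one nor the order of the remainder can be improved.

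**Example 2 (No exponential version).** This example adapts the modular-sum strategy from hat-guessing puzzles. Let $X_i$ be uniform on $\mathbb Z_q$, let $(e_a)$ be the standard basis of $\mathbb R^q$, and let $S=\sum_jX_j \bmod q$. Take

$$
W=\frac1n\sum_je_{X_j},\qquad W^{(i)}=\frac1n\Big(\sum_{j\ne i}e_{X_j}+e_{X_i-S}\Big).
$$

Since $X_i-S=-\sum_{j\ne i}X_j$, this has the form (1). Here $D_i=(e_{X_i}-e_{X_i-S})/n$, so $J=0$ on the event $\{S=0\}$, which has probability $1/q$.

Fix $q$ and let $n\to\infty$. Since $n^2\Lambda$ is at most four times the largest cell count, $n\lambda\le4/q+o(1)$. Also, $n\|W-\theta\|^2$ converges in law to $\chi^2_{q-1}/q$. It is asymptotically independent of $S$, because $S$ is independent of $X_1,\dots,X_{n-1}$. For large $q$ and $t=\sqrt q/5$, the probability in (9) is therefore eventually at least $1/(2q)=1/(50t^2)$. Thus (9) is optimal, and no bound of order $\lambda^{p/2}$ holds for a moment $p>2$. The same conclusions hold if $W$ is replaced by the average of the $W^{(i)}$.

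**Example 3 (Identical distribution is needed).** Let $X_i=\epsilon_ie_i\in\mathbb R^n$, with independent random signs $\epsilon_i$. Take

$$
W=\sum_iX_i,\qquad W^{(i)}=W-X_i+\Big(\prod_{j\ne i}\epsilon_j\Big)e_i .
$$

Then $\|W\|=\sqrt n$ and $\Lambda\le4$, but $J=0$ with probability $1/2$. So (7) fails for independent observations with different laws, although the Efron–Stein inequality still holds.

**Example 4 (The maximum-type test).** Let $X_i\sim N(0,I_q)$, and use the degenerate kernel $(x_sy_s)_{s\le q}$. For fixed $q$, the pair $(nW,n^2\widehat S)$ converges in law and in moments to $\big((Z_s^2-1)_s,\operatorname{diag}(4Z_s^2)\big)$, where the $Z_s$ are independent standard normal. Also $n^2\ell_n^2\,\mathbb ED_*^2\to0$. In the limit, $n^2\lambda$ has order $\log q$ and $n^2\hat s$ has order $\sqrt q$. Theorem 2 therefore applies if $q\to\infty$ slowly enough.

The Studentized maximum of [2], however, converges to $\max_s|Z_s^2-1|/(2|Z_s|)$, which has order $q$. Its Gaussian multiplier critical value is at most $\sqrt{2\log(2q/\alpha)}$. Along a slowly growing sequence $q$, its size tends to one. This kernel is excluded in [2], and the example shows that Assumption 1 cannot replace non-degeneracy for that test.

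## 5. Applications

To use Theorem 1, one needs only an upper bound on $\Lambda$. No expansion of the statistic is required.

**$U$-statistics of any order.** Let the kernel $\Phi$ have order $m\le n/2$, with $\|\Phi-\theta\|\le b$. Given the data, let $A$ be a uniformly random subset of $m$ indices. Then

$$
D_i=\frac n{n-m}\operatorname{Cov}_A\big(\Phi(X_A),\mathbf 1\{i\in A\}\big).
$$

The covariance matrix of these indicators has norm $m(n-m)/\{n(n-1)\}$. Hence

$$
\Lambda\le\frac{4m}n\big\|\mathbb E_A(\Phi(X_A)-\theta)^{\otimes2}\big\|_{\rm op},\qquad D_*\le\frac{4mb}n .
$$

Write $\mathbb E_A$ as an average of means over $\lfloor n/m\rfloor$ disjoint blocks. Convexity, Lemma A2 and Theorem 1 give

$$
\mathbb E\big(\|W-\theta\|-\sqrt J\big)_+^2\le C\lambda\le C'\Big(\frac mn\|\operatorname{Cov}\Phi\|_{\rm op}+\frac{m^2b^2\ell_n^2}{n^2}\Big),\tag{10}
$$

with $C'$ universal. This holds under any degeneracy and includes subsampled ensembles.

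**Ridge regression.** Let $W=M^{-1}\sum_iy_ix_i$, where $x_i\in\mathbb H$, $M=\gamma I+\sum_ix_i\otimes x_i$, $\gamma>0$ and $\mathbb Ey_1^2<\infty$. Use the same $\gamma$ after deletion. Then $D_i=r_iM^{-1}x_i$, where $r_i$ is the leave-one-out residual. Since $u/(u+\gamma)^2\le1/(4\gamma)$ for $u\ge0$,

$$
\Lambda\le\max_ir_i^2/(4\gamma).
$$

The mean square of the remainder in (7) is thus at most $C\ell_n\mathbb E\max_ir_i^2/\gamma$. This holds for every design distribution and dimension, whether or not the linear model is correct.

**Nearest neighbors.** Let $W\in L^2(\mu)$ be the $k$-nearest-neighbor regression function, where $\mu$ is a probability measure, $k<n$ and $|y_i|\le1$. Break ties by i.i.d. uniform marks attached to the observations. Let $A_i$ be the set of points that have observation $i$ among their $k$ neighbors. Then $|D_i|\le(2/k)\mathbf 1_{A_i}$ and $\sum_j|D_j|\le2$. Bounding the row sums of the Gram matrix of the $D_i$ gives

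$$
\Lambda\le(4/k)\max_i\mu(A_i).
$$

The remainder is therefore $o_P(k^{-1/2})$ whenever $\ell_n\mathbb E\max_i\mu(A_i)\to0$, with no condition on the regression function.

## 6. Discussion

For a symmetric statistic of an i.i.d. sample, the observed jackknife standard error bounds the actual random error, up to a remainder governed by a single eigenvalue. In this one-sided sense, Tukey's proposal is valid at large effective rank even when the statistic is far from linear.

The results concern $\mathbb EW$, so any bias of the estimator must be handled separately. The quantity $\lambda$ is an expectation and must be bounded as in Section 5. The constant $60$ has not been optimized. When $\beta$ is large, the procedures can be very conservative.

Two questions remain open. We do not know whether the logarithms in Theorem 1 can be removed. We also do not know whether Theorem 2 holds without Assumption 2.

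## Appendix A. Proofs of the Main Theorems

We write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$ and $\mathbb E_k=\mathbb E[\,\cdot\mid X_1,\dots,X_k]$. We also write $\Delta_iZ=Z-\mathbb E[Z\mid X_j,j\ne i]$; the $\Delta_i$ are commuting orthogonal projections. The notation $a\lesssim b$ means $a\le Cb$, and $A\le B+O_P(r)$ means $(A-B)_+=O_P(r)$.

The Hájek projection of $W$ is described by

$$
L_i=\mathbb E[W\mid X_i]-\theta,\qquad L=\sum_iL_i,\qquad\Sigma_L=\operatorname{Cov}L,\qquad\sigma^2=\operatorname{tr}\Sigma_L .
$$

### Appendix A.1. Useful Lemmas

**Lemma A1.** *Let $Z$ be a function of independent variables, and suppose that $Z-B_i$ does not depend on the $i$th variable.*

- *(i) If $Z$ is $\mathbb H$-valued and square-integrable, then $\mathbb E\|Z-\mathbb EZ\|^2\le\sum_i\mathbb E\|B_i\|^2$.*
- *(ii) If $Z$ is real and integrable, then $\mathbb E|Z-\mathbb EZ|\le\pi\,\mathbb E(\sum_iB_i^2)^{1/2}$.*
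- *(iii) If $Z$ is as in (i) and $\mathbb EZ=0$, then*

$$
\mathbb E\big|\|Z\|^2-\mathbb E\|Z\|^2\big|\le3\pi\Big(\mathbb E\Big\|\sum_iB_i\otimes B_i\Big\|_{\rm op}\ \sum_i\mathbb E\|B_i\|^2\Big)^{1/2}.
$$

Part (i) is the Efron–Stein inequality [16,17]. Part (ii) is an $L^1$ Poincaré inequality, which we prove by the semigroup argument of [22,23].

**Lemma A2** (Rudelson [24]). *For independent square-integrable $Y_1,\dots,Y_N\in\mathbb H$,*

$$
\mathbb E\Big\|\sum_iY_i\otimes Y_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb E\,Y_i\otimes Y_i\Big\|_{\rm op}+C\log(eN)\,\mathbb E\max_i\|Y_i\|^2 .
$$

This form follows by symmetrization from Rudelson's bound for random signs,

$$
\mathbb E\Big\|\sum_i\epsilon_i\,y_i\otimes y_i\Big\|_{\rm op}\le C\sqrt{\log(eN)}\,\max_i\|y_i\|\,\Big\|\sum_iy_i\otimes y_i\Big\|_{\rm op}^{1/2},
$$

applied in the span of the $y_i$.

**Lemma A3.** *Let $M_k=d_1+\dots+d_k$ be a square-integrable martingale in $\mathbb H$. Put $\Gamma_k=\mathbb E_{k-1}\,d_k\otimes d_k$ and $s^2=\sum_{k\le n}\operatorname{tr}\Gamma_k$. Then*

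$$
\big\|(\|M_n\|-s)_+\big\|_2\le8\Big(\sum_k\mathbb E\|\Gamma_k\|_{\rm op}\Big)^{1/2}+\sqrt{2+\log n}\ \big\|\max_k\|d_k\|\big\|_2 .
$$

The next two lemmas also hold for $n=1$. The first uses a second-moment device familiar from algorithmic stability; see [25].

**Lemma A4.** *Let $(R,R^{(i)})$ be any statistic of the form (1) on the same sample, with $\mathbb ER=0$ and jackknife covariance $\widehat S_R$. Then*

$$
\sum_i\mathbb E\langle L_i,R^{(i)}\rangle^2\le4\operatorname{tr}(\Sigma_L\,\mathbb E\widehat S_R),\qquad
\mathbb E\Big(\sum_i\langle L_i,R^{(i)}\rangle\Big)^2\le8\operatorname{tr}(\Sigma_L\,\mathbb E\widehat S_R).
$$

**Lemma A5.** *Under (1),*

$$
\|\Sigma_L\|_{\rm op}\le\mathbb E\Lambda,\qquad\mathbb E\max_i\|L_i\|^2\le9\,\mathbb ED_*^2,\tag{A1}
$$

$$
\big\|(\sigma-\sqrt J)_+\big\|_2\le45\sqrt{\mathbb E\Lambda}.\tag{A2}
$$

For the last lemma, put $Q_L=\sum_{i\ne j}\langle L_i,L_j\rangle$ and $\hat s_L^2=\sum_{i\ne j}\langle L_i,L_j\rangle^2$.

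**Lemma A6.** *Let $\tau=\tau_n>0$ be deterministic, with $\lambda=o(\tau)$. Every subsequence has a further subsequence along which one of the following holds:*

- *(I) $|Q_L|+\hat s_L=O_P(\tau)$;*
- *(II) $Q_L/(\sqrt2\,\hat s_L)$ converges in distribution to $N(0,1)$.*

We also use the variance formula for a permutation sum. Let $a_1,\dots,a_n$ be exchangeable, and let $h_1,\dots,h_n$ be constants with average $\bar h$. Given the unordered values of the $a_i$, the sum $\sum_ih_ia_i$ has mean $\bar h\sum_ia_i$ and variance at most

$$
\frac1{n-1}\sum_i(h_i-\bar h)^2\ \sum_ia_i^2.\tag{A3}
$$

### Appendix A.2. Proofs of the Lemmas

**Proof of Lemma A1(ii) and (iii).** Let $h=\operatorname{sign}(Z-\mathbb EZ)$, viewed as a function of the sample $X$. Let $b_i$ be independent Bernoulli$(u)$ variables. Form $X^u$ by keeping $X_i$ when $b_i=1$ and replacing it by an independent copy otherwise. Then $h_u=\mathbb E[h(X^u)\mid X]$ satisfies $h_0=\mathbb Eh$, $h_1=h$ and $\partial_uh_u=\sum_ig_i$, where

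$$
g_i=\mathbb E[h(X^u)\mid X,b_i=1]-\mathbb E[h(X^u)\mid X,b_i=0]=\frac{\mathbb E[h(X^u)(b_i-u)\mid X]}{u(1-u)}.
$$

By the first expression, $g_i$ integrates to zero in $X_i$. By the second expression and Bessel's inequality, $\sum_ig_i^2\le1/\{u(1-u)\}$. Therefore

$$
\mathbb E|Z-\mathbb EZ|=\mathbb E[Z(h_1-h_0)]=\int_0^1\sum_i\mathbb E[B_ig_i]\,du\le\mathbb E\Big(\sum_iB_i^2\Big)^{1/2}\int_0^1\frac{du}{\sqrt{u(1-u)}}.
$$

The integral equals $\pi$, which proves (ii).

For (iii), apply (ii) to $\|Z\|^2$ with the differences $2\langle Z,B_i\rangle-\|B_i\|^2$. Their Euclidean norm is at most

$$
\Big\|\sum_iB_i\otimes B_i\Big\|_{\rm op}^{1/2}\Big\{2\|Z\|+\Big(\sum_i\|B_i\|^2\Big)^{1/2}\Big\}.
$$

The Cauchy–Schwarz inequality and (i) finish the proof. $\square$

**Proof of Lemma A3.** Let $S_k^2=\sum_{j\le k}\|d_j\|^2$ and $M_k^*=\max_{j\le k}\|M_j\|$. With $0/0=0$, define the real martingale

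$$
N_k=\sum_{j\le k}\langle M_{j-1},d_j\rangle/M_{j-1}^* .
$$

Since $M_j^*$ is nondecreasing, summation by parts gives

$$
\|M_k\|^2-S_k^2=2\sum_{j\le k}M_{j-1}^*(N_j-N_{j-1})\le4M_n^*\max_j|N_j|.
$$

Hence $(M_n^*-S_n)_+\le4\max_j|N_j|$. By Doob's inequality, the $L^2$ norm of the right side is at most $8(\sum_k\mathbb E\|\Gamma_k\|_{\rm op})^{1/2}$.

Next let $s_k^2=\sum_{j\le k}\operatorname{tr}\Gamma_j$, which is predictable. Jensen's inequality gives

$$
\mathbb E_{k-1}S_k-s_k\le\sqrt{S_{k-1}^2+\operatorname{tr}\Gamma_k}-\sqrt{s_{k-1}^2+\operatorname{tr}\Gamma_k}\le(S_{k-1}-s_{k-1})_+ .
$$

Apply $\mathbb EY_+^2\le(\mathbb EY)_+^2+\operatorname{Var}Y$ conditionally to $Y=S_k-s_k$, and iterate. This yields

$$
\mathbb E(S_n-s)_+^2\le\sum_k\mathbb E(S_k-S_{k-1})^2\le\mathbb E\sum_k\|d_k\|^4/S_k^2 .
$$

Put $a=\max_k\|d_k\|^2$. The terms with $S_k^2\le2a$ sum to at most $2a$. Every other term has $S_{k-1}^2>a$ and is at most $a\log(S_k^2/S_{k-1}^2)$. Since $S_n^2\le na$, those terms sum to at most $a\log n$. $\square$

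**Proof of Lemma A4.** Put $B_i=R-R^{(i)}$, $K=\mathbb E\widehat S_R$ and $\xi_i=\langle L_i,R^{(i)}\rangle$. By exchangeability, $\mathbb E\,B_i\otimes B_i=K/n$ and $\operatorname{Cov}L_i=\Sigma_L/n$.

Lemma A1(i), applied in each direction, gives $\operatorname{Cov}R\preceq K$. Thus $\mathbb E\,R^{(i)}\otimes R^{(i)}\preceq4K$. Since $L_i$ is independent of $R^{(i)}$, the first bound follows.

Now let $i\ne j$. Since $\Delta_i\xi_i=\xi_i$ and $\Delta_j\xi_j=\xi_j$,

$$
\mathbb E\xi_i\xi_j=\mathbb E[(\Delta_j\xi_i)(\Delta_i\xi_j)].
$$

Here $\Delta_j\xi_i=\langle L_i,\Delta_jR^{(i)}\rangle$. The vector $\Delta_jR^{(i)}$ is independent of $L_i$. It equals $\Delta_j(B_j-B_i)$, so its second-moment operator is at most $4K/n$. Consequently $|\mathbb E\xi_i\xi_j|\le4\operatorname{tr}(\Sigma_LK)/n^2$. Summing over $i$ and $j$ proves the second bound. $\square$

**Proof of Lemma A5.** We have $L_i=\mathbb E[D_i\mid X_i]-\mathbb ED_i$. This gives $\Sigma_L\preceq\mathbb E\widehat S$ and

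$$
\max_i\|L_i\|\le2\,\mathbb ED_*+\Big\{\sum_j\big(\mathbb E[D_*\mid X_j]-\mathbb ED_*\big)^2\Big\}^{1/2}.
$$

By Bessel's inequality, the last term has $L^2$ norm at most $\|D_*\|_2$. This proves (A1).

For (A2), assume $\theta=0$ and $\sigma>0$. Put $a=\mathbb E\Lambda$, $\nu=\sigma\sqrt a$ and $\xi_i=\langle L_i,W^{(i)}\rangle$. From $\sum_i\|D_i-L_i\|^2\ge0$ we obtain

$$
J\ge Z-2\sum_i\xi_i,\qquad Z:=2\langle L,W\rangle-\sum_i\|L_i\|^2,\qquad\mathbb EZ=\sigma^2.\tag{A4}
$$

Lemma A4 with $R=W$ gives $\sum_i\mathbb E\xi_i^2\le4\nu^2$ and $\|2\sum_i\xi_i\|_2\le6\nu$.

*Step 1: locating $Z$.* The variable $Z_i=2\langle L-L_i,W^{(i)}\rangle-\sum_{j\ne i}\|L_j\|^2$ does not depend on $X_i$, and

$$
Z-Z_i=2\langle L,D_i\rangle+2\xi_i-\|L_i\|^2.\tag{A5}
$$

We have $\sum_i\langle L,D_i\rangle^2\le\Lambda\|L\|^2$ and $\sum_i\|L_i\|^4\le\max_i\|L_i\|^2\sum_i\|L_i\|^2$. Lemma A1(ii), the Cauchy–Schwarz inequality and (A1) yield

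$$
\mathbb E(\sigma^2-Z)_+=\tfrac12\mathbb E|Z-\sigma^2|\le\tfrac\pi2(2+4+3)\nu\le15\nu.\tag{A6}
$$

*Step 2: a cutoff.* To pass to $L^2$ without further moments, we truncate. Let $\eta_i=\min(\|L_i\|^2,\sigma^2)$. The event $\{\max_{j\ne i}\|L_j\|^2\le18a\}$ is independent of $L_i$, and by (A1) it has probability at least $1/2$. Therefore

$$
\sum_i\mathbb E\big[\|L_i\|^2;\ \|L_i\|^2>18a\big]\le2\,\mathbb E\max_i\|L_i\|^2\le18a .
$$

Splitting at $\|L_i\|^2=18a$ gives $\sum_i\mathbb E\eta_i^2\le36\nu^2$.

Let $\varphi(x)=\min\{1,(3-x/\sigma^2)_+\}$ and $G=\varphi(\|L\|^2)$. Removing $L_i$ from $L$ changes $\sigma^2G$ by at most $2|\langle L_i,L-L_i\rangle|+\eta_i$. By (A1), $\sum_i\mathbb E\langle L_i,L-L_i\rangle^2\le\nu^2$. The expected sum of the squared changes is thus at most $(8\nu)^2$, and Lemma A1(i) gives $\operatorname{Var}(\sigma^2G)\le(8\nu)^2$.

By Markov's inequality, $\mathbb P(G=1)\ge1/2$. Hence $\mathbb E(1-G)^2\le2\operatorname{Var}G$, and

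$$
\sigma^2\|1-G\|_2\le12\nu.\tag{A7}
$$

*Step 3: conclusion.* Let $\psi(z)=\min\{\sigma^2,(\sigma^2-z)_+\}$ and $F=\psi(Z)G$. Compare $F$ with $\psi(Z_i)\varphi(\|L-L_i\|^2)$. By (A5), the difference is at most

$$
G\,\big\{2|\langle L,D_i\rangle|+2|\xi_i|+\eta_i\big\}
$$

plus the change in $\sigma^2G$ from Step 2. Since $\|L\|^2\le3\sigma^2$ on $\{G>0\}$, Lemma A1(i) gives

$$
\sqrt{\operatorname{Var}F}\le(2\sqrt3+4+6+8)\nu\le22\nu .
$$

By (A6), $\mathbb EF\le15\nu$, so $\|F\|_2\le27\nu$.

Finally, $\psi$ is nonincreasing and $1$-Lipschitz, so (A4) implies

$$
\sigma(\sigma-\sqrt J)_+\le\psi(J)\le F+\sigma^2(1-G)+2\Big|\sum_i\xi_i\Big|.
$$

By (A7) and the preceding bounds, the right side has $L^2$ norm at most $(27+12+6)\nu$. $\square$

**Proof of Lemma A6.** Let $p=\mathbb P(\|L_1\|^2>\tau)$. By (A1), $1-(1-p)^n\le9\lambda/\tau\to0$, so $np\to0$. Set

$$
b=\mathbb E\big[L_1;\|L_1\|^2\le\tau\big],\qquad Y_i=L_i\mathbf 1\{\|L_i\|^2\le\tau\}-b,\qquad\Gamma=n\operatorname{Cov}Y_1 .
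$$

Then $\|Y_i\|^2\le4\tau$ and $\|\Gamma\|_{\rm op}\le\lambda$. Since $\mathbb EL_1=0$, the Cauchy–Schwarz inequality in each direction gives $n^2\|b\|^2\le\lambda np=o(\lambda)$.

Define $Q_Y$ and $\hat s_Y$ from the $Y_i$ as $Q_L$ and $\hat s_L$ are defined from the $L_i$. With probability tending to one, $L_i=Y_i+b$ for all $i$. On that event,

$$
Q_L-Q_Y=2(n-1)\Big\langle b,\sum_iY_i\Big\rangle+n(n-1)\|b\|^2,\qquad
|\hat s_L-\hat s_Y|\le2\Big(n\sum_i\langle b,Y_i\rangle^2\Big)^{1/2}+n\|b\|^2 .
$$

Both right sides are $o_P(\lambda)$.

Let $\kappa^2=\mathbb E\hat s_Y^2=(1-1/n)\operatorname{tr}\Gamma^2$, so that $\mathbb EQ_Y^2=2\kappa^2$. Along a further subsequence, either $\kappa=O(\tau)$ or $\kappa/\tau\to\infty$. The first case gives (I). In the second case, $H_{ij}=\langle Y_i,Y_j\rangle$ satisfies

$$
n^2\,\mathbb EH_{12}^4\lesssim\tau^2\kappa^2,\qquad
n^3\,\mathbb EH_{12}^2H_{13}^2\lesssim\tau\lambda\kappa^2,\qquad
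n^4\,\mathbb EH_{12}H_{23}H_{34}H_{41}=\operatorname{tr}\Gamma^4\lesssim\lambda^2\kappa^2 .
$$

De Jong's theorem [26, Proposition 3.2] states that a degenerate $U$-statistic of order two is asymptotically normal when these three quantities are of smaller order than its squared variance. Hence $Q_Y/(\sqrt2\kappa)\to N(0,1)$ in distribution. The first two bounds also give $\operatorname{Var}(\hat s_Y^2)=o(\kappa^4)$, and (II) follows. $\square$

### Appendix A.3. Proof of Theorem 1

**Proof.** For $1\le N\le n$, let $J_N$ and $\Lambda_N$ be the trace and the operator norm of $\sum_{i>n-N}D_i\otimes D_i$. Put

$$
\widetilde J=\sum_{N=1}^n\frac{J_N}N,\qquad\lambda^\circ=\sum_{N=1}^n\frac{\mathbb E\Lambda_N}N .
$$

Consider the martingale $M_k=\mathbb E_kW-\theta$, with $d_k$, $\Gamma_k$ and $s$ as in Lemma A3. We compare $\|W-\theta\|$, $s$, $\sqrt{\widetilde J}$ and $\sqrt J$ in turn.

*Step 1: conditional projections.* Fix $N$ and condition on the first $k=n-N$ observations. As functions of the other $N$ observations, $W$ and $(W^{(i)})_{i>k}$ have the form (1). The first term of their Hájek projection is $d_{k+1}$, so that projection has covariance $N\Gamma_{k+1}$. Write $\sigma_N^2=N\operatorname{tr}\Gamma_{k+1}$. Lemma A5 gives

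$$
N\,\mathbb E\|\Gamma_{k+1}\|_{\rm op}\le\mathbb E\Lambda_N,\qquad
\mathbb E\big(\sigma_N-\sqrt{J_N}\big)_+^2\le45^2\,\mathbb E\Lambda_N.\tag{A8}
$$

*Step 2: from $\|W-\theta\|$ to $s$.* Since $W^{(k)}$ does not depend on $X_k$, we have $d_k=\mathbb E_kD_k-\mathbb E_{k-1}D_k$. Thus $\max_k\|d_k\|\le2\max_k\mathbb E_kD_*$. By Doob's inequality, this has $L^2$ norm at most $4\|D_*\|_2$. Lemma A3 and (A8) yield

$$
\big\|(\|W-\theta\|-s)_+\big\|_2\le8\sqrt{\lambda^\circ}+4\sqrt{2+\log n}\,\|D_*\|_2 .
$$

*Step 3: from $s$ to $\widetilde J$.* We have $s^2=\sum_N\sigma_N^2/N$. Minkowski's inequality with weights $1/N$ gives

$$
\big(s-\sqrt{\widetilde J}\big)_+^2\le\sum_N\frac1N\big(\sigma_N-\sqrt{J_N}\big)_+^2 .
$$

By (A8), $\|(s-\sqrt{\widetilde J})_+\|_2\le45\sqrt{\lambda^\circ}$.

*Step 4: from $\widetilde J$ to $J$.* Write $\widetilde J=\sum_ih_i\|D_i\|^2$, where $h_i=\sum_{N=n-i+1}^n1/N$. Then

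$$
\sum_ih_i=n,\qquad\sum_ih_i^2=\sum_{N,N'\le n}\frac1{\max(N,N')}\le2n .
$$

The $\|D_i\|^2$ are exchangeable. By (A3), $\widetilde J$ has conditional mean $J$ and conditional variance at most $2D_*^2J$. If $J>0$, then $|\sqrt{\widetilde J}-\sqrt J|\le|\widetilde J-J|/\sqrt J$, and if $J=0$, then $\widetilde J=0$. Hence

$$
\big\|\sqrt{\widetilde J}-\sqrt J\big\|_2\le\sqrt2\,\|D_*\|_2 .
$$

For $n\ge2$ we have $4\sqrt{2+\log n}+\sqrt2\le7\sqrt{\ell_n}$. Adding Steps 2–4 gives

$$
\big\|(\|W-\theta\|-\sqrt J)_+\big\|_2\le53\sqrt{\lambda^\circ}+7\sqrt{\ell_n}\,\|D_*\|_2.\tag{A9}
$$

*Step 5: bounding $\lambda^\circ$.* Since $\Lambda_N\le\Lambda$ and $D_*^2\le\Lambda$, the right side of (A9) is at most $60\sqrt{\ell_n\mathbb E\Lambda}$.

For the second bound, retain each index independently with probability $N/n$. At least $N$ indices are retained with probability at least $1/2$, because a binomial law with integer mean has that mean as a median. Exchangeability and Lemma A2, applied given the data, show that

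$$
\mathbb E\Lambda_N\le2\,\mathbb E\Big\|\sum_{i\text{ retained}}D_i\otimes D_i\Big\|_{\rm op}\le\frac{4N}n\mathbb E\Lambda+C\ell_n\mathbb ED_*^2 .
$$

Thus $\lambda^\circ\lesssim\lambda$, which completes the proof of (7).

*Two samples.* Put $A_j=W_j-\theta_j$. With $0/0=0$,

$$
\|A_1-A_2\|\le\sqrt{\|A_1\|^2+\|A_2\|^2}+|\langle A_1,A_2\rangle|/\|A_2\| .
$$

By independence and Lemma A1(i), the last term has mean square at most $\|\operatorname{Cov}A_1\|_{\rm op}\le\mathbb E\Lambda_1$, where $\Lambda_1$ now refers to the first sample. The square root is at most $\sqrt{J_1+J_2}+\sum_j(\|A_j\|-\sqrt{J_j})_+$. Now (7) gives (8). $\square$

### Appendix A.4. Proof of Theorem 2

**Proof.** Take $\theta=\theta_0=0$ and put $Q=\|W\|^2-J$. The numerator of $T_n$ is $Q+J/n$, and $J/n=O_P(\lambda)$. It suffices to prove each claim along a further subsequence of an arbitrary subsequence.

*Step 1: the nonlinear part.* Define

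$$
R=W-L,\qquad R^{(i)}=W^{(i)}-(L-L_i),\qquad B_i=R-R^{(i)}=D_i-L_i .
$$

This is again a statistic of the form (1). Denote its quantities (3) and (4) by $J_R$, $\Lambda_R$ and $\lambda_R$. Let $\Lambda_L=\|\sum_iL_i\otimes L_i\|_{\rm op}$. Lemma A2 and (A1) give $\mathbb E\Lambda_L\lesssim\lambda$. Since $\Lambda_R\le2\Lambda+2\Lambda_L$, another use of (A1) gives $\lambda_R\lesssim\lambda$.

Put $\rho=\mathbb E\|R\|^2$, $v=\mathbb EJ_R$ and $r=\lambda+\sqrt{\lambda v}$. Since $\mathbb E\langle L_i,B_i\rangle=0$, we have $\mathbb EJ=\sigma^2+v$ and $\beta=v-\rho$. All Hoeffding components of $R$ have degree at least two, so $v\ge\sum_i\mathbb E\|\Delta_iR\|^2\ge2\rho$. Hence

$$
\rho\le\beta\le v\le2\beta.\tag{A10}
$$

Expanding the squares gives

$$
Q=Q_L+2\sum_i\langle L_i,R^{(i)}\rangle+\|R\|^2-J_R .
$$

The sum is $O_P(r)$ by Lemma A4 and (A1). Also, $\|R\|^2=\rho+O_P(r)$ by Lemma A1(iii). Therefore

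$$
Q=Q_L+\rho-J_R+O_P(r).\tag{A11}
$$

Moreover, $\langle D_i,D_j\rangle-\langle L_i,L_j\rangle=\langle D_i,B_j\rangle+\langle B_i,L_j\rangle$, so

$$
|\hat s-\hat s_L|\le\big(\sqrt\Lambda+\sqrt{\Lambda_L}\big)\sqrt{J_R}=O_P(r).\tag{A12}
$$

*Step 2: the nonlinear part lowers $Q$.* Let $k=\lfloor n/2\rfloor$, $t=k/n\in[1/3,1/2]$ and $R'=R-\mathbb E_kR$. Conditioning on $k$ observations keeps the fraction $\binom kj/\binom nj\le t^j$ of the variance of a symmetric Hoeffding component of degree $j$. Thus $\mathbb E\|R'\|^2\ge(1-t^2)\rho$.

Apply Lemma A1(iii) to $R'$, with differences $B_i-\mathbb E_kB_i$ for $i\le k$ and $B_i$ for $i>k$. By Jensen's inequality, the two expectations in that lemma are at most $4\mathbb E\Lambda_R$ and $4v$. It follows that

$$
(1-t^2)\rho\le\|R'\|^2+O_P(r).
$$

Theorem 1, applied given $X_1,\dots,X_k$, shows that $\|R'\|\le(\sum_{i>k}\|B_i\|^2)^{1/2}+O_P(\sqrt\lambda)$. By (A3), $\sum_{i>k}\|B_i\|^2=(1-t)J_R+O_P(r)$. Therefore $\|R'\|^2\le(1-t)J_R+O_P(r)$, and so $(1+t)\rho\le J_R+O_P(r)$. Together with (A11), this gives

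$$
\rho\le\tfrac34J_R+O_P(r),\qquad Q+J/n\le Q_L-\tfrac14J_R+O_P(r).\tag{A13}
$$

*Step 3: use of Assumption 2.* We show that either the rejection probability tends to zero or

$$
r=o_P(\hat s+J_R).\tag{A14}
$$

Under (c), relation (A14) follows from (A10) and Assumption 1.

Under (a), let $\rho_j$ be the mean squared norm of the Hoeffding component of $W$ of degree $j$. The corresponding quantity for $W^{(i)}$ is $n\rho_j/(n-j)$. Also $\mathbb E\|D_i\|^2=\mathbb E\|W^{(i)}\|^2-\mathbb E\|W\|^2$, because $W$ is the average of the exchangeable $W^{(i)}$. Hence

$$
v=\frac{\sigma^2}{n-1}+\sum_{j=2}^m\frac{jn}{n-j}\,\rho_j\le2\lambda+2m\rho .
$$

Choose $\varepsilon_n\to0$ so slowly that $m\lambda/\varepsilon_n=o_P(\hat s)$. By (A13),

$$
r\le3\lambda+m\lambda/\varepsilon_n+\varepsilon_n\rho\le o_P(\hat s)+\varepsilon_nJ_R+o_P(r),
$$

which gives (A14).

Under (b), let $\omega=\mathbb E|J-\mathbb EJ|+\sqrt{\lambda\,\mathbb EJ}$. Along a further subsequence, either $\beta=O(\omega)$ or $\beta/\omega\to\infty$. In the first case, (c) holds. In the second case, Lemma A1(iii) and $J/n\le\sqrt{\Lambda J}$ give $Q+J/n=-\beta+O_P(\omega)$. Then $\mathbb P(T_n>0)\to0$.

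*Step 4: the level.* Assume (A14), put $z=\sqrt2z_\alpha>0$, and fix a small $\varepsilon>0$. By (A12) and (A13), with probability tending to one,

$$
Q+J/n\le Q_L-\tfrac14J_R+\varepsilon(\hat s+J_R),\qquad\hat s_L\le\hat s+\varepsilon(\hat s+J_R).
$$

On this event, rejection implies

$$
Q_L>(z-\varepsilon)\hat s+(\tfrac14-\varepsilon)J_R\ge\frac{z-\varepsilon}{1+\varepsilon}\max(\hat s,\hat s_L).\tag{A15}
$$

By Assumption 1, there is a deterministic $\tau$ with $\lambda=o(\tau)$ and $\tau=o_P(\hat s)$. Apply Lemma A6. In case (I), the probability of (A15) tends to zero. In case (II), its upper limit is at most the standard normal tail at $(z-\varepsilon)/\{\sqrt2(1+\varepsilon)\}$. Letting $\varepsilon\to0$ proves the bound on the level.

If $\beta=o_P(\hat s)$, then (A10) shows that $\rho$, $J_R$ and $r$ are all $o_P(\hat s)$. By (A11) and (A12), $Q=Q_L+o_P(\hat s)$ and $\hat s_L/\hat s\to1$ in probability. Case (I) is then impossible, and case (II) gives the normal limit. $\square$

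### Appendix A.5. Proof of Theorem 3

**Proof.** Put $\delta=\theta-\theta_0$ and $Q=\|W-\theta\|^2-J$. Step 1 of the preceding proof does not use Assumption 2. By (A10), $r\lesssim\lambda+\beta$ and $J_R=O_P(\beta)$. Lemma A6, (A11) and (A12) then give $Q=O_P(\hat s+\beta)$. Lemma A1(i) gives $\langle\delta,W-\theta\rangle=O_P(\|\delta\|\sqrt\lambda)$. The numerator of $T_n$ is therefore

$$
\|\delta\|^2+2\langle\delta,W-\theta\rangle+Q+J/n=\|\delta\|^2\{1+o_P(1)\}.
$$

Since $\|\delta\|^2/\hat s\to\infty$ in probability, so does $T_n$. $\square$
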